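# On the Optimality of Periodic Node Deployment in Wireless Sensor Networks: An Exact Theorem and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sensor network is usually maintained by deploying equal batches of nodes at equal intervals. We ask whether any other schedule is cheaper, when lifetimes are independent, each visit has a fixed cost, and the expected number of live nodes must stay above a threshold. If the lifetime is a mixture of exponentials, we prove that periodic deployment is exactly optimal among all schedules, even when the death rates depend on position. For battery wear-out the answer changes. Let the lifetime have mean 1, standard deviation $\sigma\to0$ and a regular density (gamma, Weibull and lognormal laws qualify), and let the normalized cost of a visit be $b=\sigma^\theta$. For $1<\theta<4$, the least cost in excess of the unavoidable purchase of nodes is asymptotic to $\big(\tfrac94\,b\sigma^2\ln(b/\sigma^4)\big)^{1/3}$. It is achieved by short campaigns of rapidly growing batches. The excess cost of the best periodic schedule is larger by a power of $1/\sigma$. For $0<\theta<1$ and for $\theta>4$, periodic deployment is asymptotically optimal.

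# 1. Introduction

The nodes of a wireless sensor network (WSN) are lost through accidents and through exhaustion of their batteries. Coverage and connectivity therefore last only if new nodes are brought in. Each trip to the field has a fixed cost, so the nodes arrive in bursts, and the operator must decide when to go and how many nodes to take.

Sinha, Das and Vasilakos [1] replaced the continuous births of [2] by such bursts. For exponential lifetimes they found the steady-state mean and variance of the population when $q$ nodes are added every $\tau$ time units, and they optimized $q$ and $\tau$. They proposed position-dependent death rates for future work. Following them, we call a schedule *periodic* if it uses equal batches at equal intervals. Their analysis assumes this form. The underlying question is what it costs to keep the network alive when the schedule is unrestricted.

Related work also restricts either the policy or the lifetimes. Dorling et al. [3] optimize maintenance visits under deterministic energy consumption and discounting, and find even spacing nearly optimal when recurring costs are low. Satellite replenishment has been optimized within threshold policies [4, 5]. For machines with deterministic ageing, a fixed cost is known to encourage replacement in clusters [6]. Regular spacing is optimal in several other stochastic systems [7, 8], and it leads to the square-root cost law of inventory theory [9]. We know of no earlier determination of the unrestricted optimum for random, non-exponential lifetimes.

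We first prove that periodic deployment is exactly optimal for every mixture of exponential lifetimes (Theorem 1). The proof also covers prescribed position-dependent death rates (Corollary 1).

Our main result concerns batteries, whose lifetimes are concentrated around their mean. In the units of Section 2 every schedule costs at least 1 per unit time, and we call the remainder its *overhead*. Let $\Omega^*$ be the least overhead and $\Omega_{\rm per}$ the least periodic overhead. Let the lifetime have standard deviation $\sigma\to0$ and satisfy the regularity condition (6), and let a visit cost $b=\sigma^\theta$. Theorems 2–4 give the following.

| Range | $\Omega^*$ | $\Omega_{\rm per}$ |
|---|---|---|
| $0<\theta<1$ | $\sim b$ | $\sim b$ |
| $1<\theta<4$ | $\sim\big(\frac94 b\sigma^2\ln\frac{b}{\sigma^4}\big)^{1/3}$ | $\sigma^{\min(1,\theta/2)+o(1)}$ |
| $\theta>4$ | $\sim\sqrt{2b}$ | $\sim\sqrt{2b}$ |

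In the middle range it pays to keep the ages of the nodes synchronized, although the randomness of the lifetimes keeps spreading them out. The constant $9/4$ does not depend on the shape of the lifetime law.

The proof of Theorem 1 uses a quadratic storage function, as in the theory of relaxation systems [10]. The logarithm in our lower bound is suggested by the Cole–Hopf transformation [11], and its cutoff recalls the fronts of Brunet and Derrida [12]. No theorem from these three works is needed.

# 2. A Mathematical Model for Arbitrary Deployment Schedules

Lifetimes are independent copies of $L>0$. We assume that $EL=1$ and that $S(t)=\Pr(L>t)$ is continuous. As in [1], a node costs $\alpha$, a visit costs $\beta$, and $r$ nodes are required. We count nodes in units of $r$ and money in units of $\alpha r$. A visit then costs $b=\beta/(\alpha r)>0$.

A *schedule* consists of visit times $0=t_1<t_2<\cdots\to\infty$ and real batch sizes $q_k\ge0$. Write $\tau_k=t_{k+1}-t_k$. The schedule is *feasible* if

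$$\ell(t):=\sum_{t_i\le t}q_iS(t-t_i)\ge1\qquad\text{for all }t\ge0. \tag{1}$$

Its cost is $\xi=\liminf_{T\to\infty}T^{-1}\sum_{t_k<T}(b+q_k)$. Let $\xi^*$ be the infimum over feasible schedules.

Condition (1) has an exact geometric meaning. If the batches have Poisson sizes and are scattered uniformly, the live nodes at time $t$ form a Poisson process. Take any property preserved by adding nodes, such as coverage of the field by nodes connected to the base station. Its probability is a continuous nondecreasing function of the mean number of nodes. Requiring the property with a given probability at each instant is therefore (1) for a suitable $r$. For batches of fixed size the variance is at most the mean, so the three-standard-deviation rule of [1] lies between the mean thresholds $r$ and $r+3\sqrt r+9$.

Put $\Phi(\tau)=\sum_{j\ge1}S(j\tau)$. In the steady state, the lowest level of a periodic schedule is $q\Phi(\tau)$. The best periodic cost is thus

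$$\xi_{\rm per}=\inf_{\tau>0}\frac{b+1/\Phi(\tau)}{\tau}. \tag{2}$$

We set $\Omega^*=\xi^*-1$ and $\Omega_{\rm per}=\xi_{\rm per}-1$. A *cyclic* schedule is any finite pattern of visits, repeated over the whole real line, for which $\ell\ge1$ everywhere.

**Lemma 1**: The infimum of the costs of cyclic schedules is $\xi^*$. A schedule satisfying (1) on $[0,T)$ spends at least $T\xi^*$ there.

**Proof**: Multiply the batches of a cyclic schedule by $1+\eta$, where $\eta>0$, and delete those before time 0. Since $S$ is integrable, (1) holds for large $t$. Finitely many extra visits make it hold for all $t\ge0$. Letting $\eta\to0$ shows that every cyclic schedule costs at least $\xi^*$. Conversely, a pattern satisfying (1) on $[0,T)$ becomes a cyclic schedule when repeated with period $T$. (Proved)

For a cyclic schedule, let $\lambda$ and $\nu$ be the numbers of nodes and of visits per unit time. Let $\langle\cdot\rangle$ denote the time average, and let $\Delta=\ell-1\ge0$ be the surplus. Since $\int_0^\infty S=1$, we have $\langle\ell\rangle=\lambda$. The overhead is therefore

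$$\xi-1=d+b\nu,\qquad d=\lambda-1=\langle\Delta\rangle. \tag{3}$$

**Lemma 2**: Keep the visit times of a feasible schedule, and define *top-up* sizes $q_k^\circ$ recursively by $\ell(t_{k+1}-0)=1$. These sizes are feasible and satisfy $0\le q_k^\circ\le1/S(\tau_k)$. Moreover $\sum_{i\le k}q_i^\circ\le\sum_{i\le k}q_i$ for every $k$.

**Proof**: Feasibility forces $S(\tau_k)>0$. By induction, the earlier top-up batches contribute between 0 and 1 at time $t_{k+1}$, which gives the bounds on $q_k^\circ$. The level does not increase between visits, so the new schedule is feasible. With $Q_k=q_1+\dots+q_k$, summation by parts gives

$$\ell(t_{k+1}-0)=S(\tau_k)Q_k-\sum_{i<k}\big[S(t_{k+1}-t_{i+1})-S(t_{k+1}-t_i)\big]Q_i .$$

The brackets are nonnegative, so $Q_k\ge Q_k^\circ$ by induction. (Proved)

The next lemma shows that, in a large network, observing the deaths does not lower the cost.

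**Lemma 3**: Fix $S$, $b$, $T$ and $\eta\in(0,1)$. Consider any rule that starts from an empty field and may observe all deaths. The probability that it keeps $r$ nodes alive throughout $[0,T)$ at a normalized cost below $(1-\eta)T\xi^*$ tends to 0 as $r\to\infty$, uniformly over rules.

**Proof**: Such a run uses at most $K=T\xi^*/b$ visits and at most $rT\xi^*$ nodes. Number the nodes in order of deployment. By the Glivenko–Cantelli theorem, almost surely

$$B:=\max_{m\le rT\xi^*}\ \sup_t\Big|\sum_{i\le m}\big(1_{\{L_i>t\}}-S(t)\big)\Big|=o(r).$$

The number of live nodes differs from $r\ell(t)$, computed for the realized schedule, by at most $2KB$. When $2KB\le\eta r$, dividing the realized batches by $1-\eta$ gives (1) on $[0,T)$. By Lemma 1 the run then costs at least $(1-\eta)T\xi^*$. (Proved)

# 3. Optimality of Periodic Deployment under Random Failures

Suppose that each node has a constant death rate $\mu>0$, drawn from a distribution $\rho$. Then $S(t)=\int e^{-\mu t}\rho(d\mu)$. This class contains the exponential model of [1], and also the gamma and Weibull laws of shape at most 1.

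**Theorem 1**: If $S$ is a mixture of exponentials, every feasible schedule satisfies

$$\sum_{k=1}^Nq_k\ \ge\ \sum_{k=1}^N\frac1{\Phi(\tau_k)}\qquad\text{for every }N. \tag{4}$$

Consequently $\xi^*=\xi_{\rm per}$ for every $b>0$.

**Proof**: By Lemma 2 we may assume top-up sizes. Put $x_0=0$ and $x_k(\mu)=\sum_{i\le k}q_ie^{-\mu(t_{k+1}-t_i)}$. Then $\int x_k\,d\rho=1$ for $k\ge1$, and $q_k=e^{\mu\tau_k}x_k-x_{k-1}$ for every $\mu$. Hence

$$\sum_{k=1}^Nq_kx_k=\sum_{k=1}^N(e^{\mu\tau_k}-1)x_k^2+\frac12x_N^2+\frac12\sum_{k=1}^N(x_k-x_{k-1})^2. \tag{5}$$

Also $\Phi(\tau)=\int(e^{\mu\tau}-1)^{-1}d\rho$, so the Cauchy–Schwarz inequality gives

$$1=\Big(\int x_k\,d\rho\Big)^2\le\Phi(\tau_k)\int(e^{\mu\tau_k}-1)x_k^2\,d\rho .$$

Integrating (5) against $\rho$ proves (4). By (2),

$$\sum_{t_k<T}(b+q_k)\ge\xi_{\rm per}\sum_{t_k<T}\tau_k\ge T\xi_{\rm per}.$$

Thus $\xi^*\ge\xi_{\rm per}$, and Lemma 1 gives the reverse inequality. (Proved)

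**Corollary 1**: Let the nodes at position $x$ have a mixed exponential survival function $S_x$ of finite mean, and let the mean density required there be $r(x)$. Each visit costs $\beta$ and may deposit any density profile. Then no feasible schedule costs less per unit time than

$$\inf_{\tau>0}\frac1\tau\Big(\beta+\alpha\int\frac{r(x)}{\Phi_x(\tau)}\,dx\Big).$$

The expression being minimized is the steady-state cost of deploying the profile $r(x)/\Phi_x(\tau)$ every $\tau$ time units.

**Proof**: The proof of (4) did not use $EL=1$. Apply (4) at each $x$ and integrate over the field. (Proved)

**Remark 1:** For a death rate $\mu(x)$ that depends on the distance to the base station, as proposed in [1], the profile is $r(x)(e^{\mu(x)\tau}-1)$. Nothing is gained by varying the intervals or the profile from one visit to the next.

# 4. Node Deployment Schedule for Battery-Limited Nodes

We now consider a family of lifetimes $L=1+\sigma Z$ with $EZ=0$ and $EZ^2=1$. The law of $Z$ may depend on $\sigma$. We assume that $L$ has a density $f$, absolutely continuous on the real line, and that

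$$\limsup_{\sigma\to0}E\Big(|Z|^p+\Big|\sigma\frac{f'(L)}{f(L)}\Big|^p\Big)<\infty\qquad\text{for every }p\ge1. \tag{6}$$

The gamma, Weibull and lognormal families satisfy (6). For the gamma law, for example, $\sigma f'(L)/f(L)=-(Z+\sigma)/L$. Throughout this section $b=\sigma^\theta$ with $\theta>0$ fixed. The analysis has four steps.

*Step 1*: Record the smoothness provided by (6) (Lemma 4).

*Step 2*: Construct the campaign schedule (Theorem 2).

*Step 3*: Use a logarithmic potential to bound the cost of every schedule (Lemma 5 and Theorem 3).

*Step 4*: Evaluate periodic schedules and treat the outer ranges of $\theta$ (Theorem 4).

We use the following conventions.

1. Limits are taken as $\sigma\to0$. Constants $C$ and error terms are uniform in time and in the schedule. We write $f_j$ for the density of $L_1+\dots+L_j$.

2. A quantity is *negligible*, written $O(\sigma^\infty)$, if it is $O(\sigma^p)$ for every $p$. We put $A=\sigma^{-\gamma}$ for a small fixed $\gamma>0$. By (6), the events $|Z|>A$ and $|f'(L)/f(L)|>A/\sigma$ have negligible probability. Our integrands have second moments bounded by powers of $1/\sigma$, so discarding such events causes negligible errors.

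3. For $1<\theta<4$ we put

$$\varepsilon=\Big(\frac{\sigma^4}b\Big)^{1/3},\qquad\Lambda=\ln\frac1\varepsilon,\qquad c=\Big(\frac{27}4b\sigma^2\Lambda\Big)^{1/3}=\Big(\frac94b\sigma^2\ln\frac b{\sigma^4}\Big)^{1/3}.$$

Each of $c/\sigma$, $\sigma/\varepsilon$, $\varepsilon$ and $\sigma^2/c$ is bounded by a positive power of $\sigma$. We take $\gamma$ so small that each still tends to 0 after multiplication by $A^{30}$. Note that $\Lambda=o(A)$, $b=o(c)$, and

$$\varepsilon c/\sigma^2=O(\Lambda^{1/3}),\qquad c^2/\varepsilon=O(b\Lambda^{2/3}). \tag{7}$$

**Lemma 4**: The following hold uniformly in $j\ge1$.

(i) $\int|f_j'|\le C/(\sigma\sqrt j)$.

(ii) For all real $x$ and all $\tau>0$, the density of $(x\pm L)\bmod\tau$ differs from $1/\tau$ by at most $C/\sigma$.

(iii) Let a measure $dM$ give mass at most 24 to every unit interval. Put $\varphi=dM*f_j$ and $K=A/(\sigma\sqrt j)$. For $|s-t|\le\min(1,1/K)$,

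$$\varphi(s)=\big(1+O(K|s-t|)\big)\varphi(t)+O(\sigma^\infty).$$

**Proof**: From $f_j'=f'*f_{j-1}$ and symmetry we obtain the standard identity (see [13])

$$\frac{f_j'}{f_j}(L_1+\dots+L_j)=E\Big[\frac1j\sum_{i=1}^j\frac{f'}f(L_i)\ \Big|\ L_1+\dots+L_j\Big].$$

The summands have mean zero. The Marcinkiewicz–Zygmund inequality [14] gives $E|X_1+\dots+X_j|^p\le C_pj^{p/2}E|X_1|^p$ for centered i.i.d. variables and $p\ge2$. Hence every moment of $\sigma\sqrt j\,f_j'/f_j$ under $f_j$ is bounded, which proves (i).

The density in (ii) has average $1/\tau$ and total variation at most $\int|f'|$. This proves (ii).

By Markov's inequality, $|f_j'|\le Kf_j+h_j$, where $h_j\ge0$ has negligible integral. So $|\varphi'|\le K\varphi+dM*h_j$, and the last term has negligible integral over any unit interval. Gronwall's inequality gives (iii). (Proved)

**The campaign schedule:**

The construction is motivated by the following balance. Visit the field at spacing $\delta$ for a short time, let the batches grow like $e^{\kappa t}$, and then stay away for almost one lifetime. Replacing nodes before they die costs about $\delta/2$. Counteracting the spread of their ages costs about $\kappa\sigma^2/2$. The visits cost about $b\Lambda/(\kappa\delta)$. The product of these three terms is fixed, and their least sum is $c$.

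**Theorem 2**: Under (6), if $1<\theta<4$, then $\Omega^*\le(1+o(1))c$.

**Proof**: Fix $\eta\in(0,1/4)$ and put

$$\delta=\frac{2c}3,\qquad\kappa=\frac\delta{\sigma^2},\qquad p=(1+\eta)\delta,\qquad\varepsilon'=\frac\varepsilon\Lambda,\qquad\zeta=3\varepsilon'\kappa\delta .$$

By (7), $\zeta=o(c)$. Write $[x]=\delta\lfloor x/\delta\rfloor$ and $\psi(x)=e^{\kappa x}-1-\kappa x\ge0$. By time $x$ after its start, a campaign has deployed the amount

$$Q(x)=\min\{1+\zeta,\ \varepsilon'\psi([x])\}\quad(x\ge0),\qquad Q(x)=0\quad(x<0).$$

It uses $k=(1+o(1))\Lambda/(\kappa\delta)$ visits, so $bk=(1+o(1))c/3$. Its duration $k\delta$ tends to 0. We start a campaign every $1-p$ time units.

Consider the time $x\in[-1/3,2/3]$ relative to the start of a campaign. This range covers a full cycle. The current campaign contributes $Q(x)-O(\sigma^\infty)$ to the level, and the preceding one contributes $1+\zeta-EQ(x-p-\sigma Z)$. Feasibility therefore follows from

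$$EQ(x-p-\sigma Z)\le Q(x)+2\varepsilon'\kappa\delta+O(\sigma^\infty). \tag{8}$$

This is trivial if $Q(x)=1+\zeta$. The case $x<0$ follows from the case $x=0$ by monotonicity. So assume $x\ge0$ and $Q(x)=\varepsilon'\psi([x])$, and put $Y=[x-p-\sigma Z]-[x]$. By Lemma 4(ii), $EY=x-[x]-p-\delta/2+o(\delta)$. Thus

$$-2\delta\le EY\le-\big(\tfrac12+\eta-o(1)\big)\delta,\qquad EY^2=(1+o(1))\sigma^2 .$$

Since $Q(v)\le\varepsilon'\psi([v])$ for all real $v$,

$$Q(x-p-\sigma Z)-Q(x)\le\varepsilon'e^{\kappa[x]}(e^{\kappa Y}-1)-\varepsilon'\kappa Y .$$

On the event $|Z|\le A$ we have $\kappa Y=o(1)$, so

$$E\big[e^{\kappa Y}-1;\ |Z|\le A\big]\le\kappa EY+\big(\tfrac12+o(1)\big)\kappa^2\sigma^2\le-(\eta-o(1))\kappa\delta<0 .$$

As $Q$ is bounded, the event $|Z|>A$ contributes negligibly to the left side of (8). This proves (8).

The overhead is

$$\frac{1+\zeta+bk}{1-p}-1=\Big(1+\frac{2\eta}3+o(1)\Big)c,$$

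and $\eta$ is arbitrary. (Proved)

**A lower bound for every schedule:**

Let $1<\theta<4$, and take any feasible schedule. Add visits at the multiples of $1/2$, at a cost of at most $2b=o(c)$ per unit time, and pass to top-up sizes. Since $S(1/2)\ge1/2$ for small $\sigma$, Lemma 2 gives $q_k\le2$ and $\ell\le3$. An interval of length $1/2$ therefore receives mass at most 6. Now repeat a long initial segment, as in Lemma 1. It follows that we need only consider cyclic schedules that put mass at most 24 in every unit interval. Fix one of them.

Let $M(t)$ be the cumulative amount deployed, and put $H(t)=M(t)-t$. Then $|H(t)-H(s)|\le C(1+|t-s|)$ and $H(t)/t\to d$. Since $\ell=M-M*f$ and $EL=1$,

$$H=H*f+\Delta. \tag{9}$$

Put $n=\lceil A^6\rceil$ and $\omega=2nA\sigma$, so that $\Lambda\omega=o(\varepsilon)$. Iterating (9) gives $H\ge H*f_j$. Hence, for integers $0\le j\le2n$,

$$H(t)\ge\inf_{|s|\le\omega}H(t-j+s)-O(\sigma^\infty). \tag{10}$$

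Because $H(t)+t$ is nondecreasing, it follows that

$$H(t)\ge H(t-j-v)-v-2\omega\qquad(v\ge\omega). \tag{11}$$

Fix a smooth function $\chi\ge0$, supported in $[0,2]$, whose translates $\chi_j(t)=\chi(t-j)$ sum to 1. Define the potential

$$\Psi(a)=\max\Big\{\frac1\Lambda\int\chi(t-a)\ln\big(H(t)+z\big)\,dt-z\ :\ H+z\ge\varepsilon\text{ on }[a-1,a+3]\Big\}.$$

At the maximizing $z$, the infimum of $H+z$ on $[a-1,a+3]$ is at most 1, since otherwise lowering $z$ would increase the objective. In particular, $\Psi-H$ is bounded.

**Lemma 5**: If $N(a)$ is the number of visits in $[a,a+n)$, then

$$\Psi(a+n)-\Psi(a)+(1+o(1))\,bN(a)\ \ge\ (1-o(1))\,nc .$$

**Proof**: By translation take $a=0$. Let $z$ be the maximizer, and put

$$U=H+z,\qquad W=U*f=U-\Delta .$$

We have $|U(t)|\le C(1+|t|)$. By (10), $U\ge\varepsilon-O(\sigma^\infty)$ on $[-1,2n]$, and so $W\ge\varepsilon/2$ on $[1,2n]$. By $\ln U$ we always mean $\ln\max(U,\varepsilon/2)$. The truncation affects the convolutions below only on events of negligible probability.

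*(a) The increase of the potential.* Put $\Gamma_j=\int(\chi_j-\chi_0)\ln U$. A negligible increase of $z$ makes it admissible for $\Psi(n)$, so

$$\Psi(n)-\Psi(0)\ge\Gamma_n/\Lambda-O(\sigma^\infty). \tag{12}$$

For $1\le i\le j\le n$ we have

$$\int\chi_j\,\big[\ln U-(\ln U)*f_i\big]=\Gamma_j-\Gamma_{j-i}+o(c). \tag{13}$$

To see this, move the convolution onto $\chi_j$. Taylor's formula gives $E\chi_j(t+L_1+\dots+L_i)=\chi_{j-i}(t)+O(n\sigma^2)$. Up to a negligible error, only an interval of bounded length matters, and $|\ln U|=O(\Lambda)$ there. The error is thus $O(n\sigma^2\Lambda)=o(c)$.

Write $\ln U-(\ln U)*f=D_1+D_2$, where

$$D_1=\ln W-(\ln U)*f,\qquad D_2=\ln(1+\Delta/W).$$

On $[1,2n]$ we have $D_2\ge0$ and, by Jensen's inequality, $D_1\ge-O(\sigma^\infty)$. So (13) gives $\Gamma_j-\Gamma_{j-1}\ge-o(c)$. If $\Gamma_n\ge nc\Lambda$, the lemma follows from (12). We may therefore assume

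$$-o(nc)\le\Gamma_j\le2nc\Lambda\qquad(1\le j\le n). \tag{14}$$

*(b) The total weight.* Put $I_j=\int\chi_j/U$. Suppose first that $I_j\le\Lambda-2$ for some $1\le j\le n-5$. For $t\in[n-1,n+3]$, (11) and the partition of unity give

$$I_j=\sum_{i=0}^{2n}\int_\omega^{1+\omega}\frac{\chi_j(t-i-v)}{U(t-i-v)}\,dv\ge\int_\omega^{1+\omega}\frac{dv}{U(t)+v+2\omega}\ge\ln\frac1{U(t)+3\omega}.$$

Hence $U\ge e^2\varepsilon-3\omega\ge2\varepsilon$ on $[n-1,n+3]$. Also, (11) with the shift $n-j$ and $v=\omega$ gives

$$I_n\le\big(1+O(\omega/\varepsilon)\big)\big(I_j+O(\omega/\varepsilon)\big)\le\Lambda-1 .$$

With $h=\varepsilon/\Lambda^2$, the value $z-h$ is admissible for $\Psi(n)$. Using $\ln U-\ln(U-h)\le h/\big((1-\Lambda^{-2})U\big)$, we get

$$\Psi(n)-\Psi(0)\ge\frac{\Gamma_n}\Lambda+h-\frac{h(\Lambda-1)}{\Lambda(1-\Lambda^{-2})}=\frac{\Gamma_n}\Lambda+\frac h{\Lambda+1}\ge nc,$$

because $nc\Lambda^3=o(\varepsilon)$. So the lemma holds in this case.

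From now on assume $I_j>\Lambda-2$ for all $1\le j\le n-5$. Put

$$X=\sum_{A^5\le j\le n-5}\chi_j,\qquad g=dM*f=W'+1,\qquad u=g/W .$$

The function $g\ge0$ is the rate at which nodes die. We have $0\le X\le1$, and $X'$ is bounded and supported on two intervals of bounded length. Since $W\le U$,

$$\int Xu=\int\frac XW-\int X'\ln W\ge(1-o(1))\,n\Lambda. \tag{15}$$

On $[1,n]$ we have $|W'|=|U*f'|\le(A/\sigma)W+O(\sigma^\infty)$. Together with Lemma 4(iii), this shows that for $s,t\in[1,n]$ with $|s-t|\le2c$,

$$u(t)\le2A/\sigma,\qquad W(s)=(1+o(1))W(t),\qquad u(s)=(1+o(1))u(t)+O(\sigma^\infty). \tag{16}$$

*(c) The contribution of early replacement.* Let $t^+$ be the first visit after $t$. Between visits $\ell'=-g$, so feasibility gives

$$\Delta(t)\ge\int_t^{t^+}g. \tag{17}$$

By (16), and since $cA/\sigma\to0$, we obtain $D_2(t)\ge(1-o(1))\int_t^{\min(t^+,\,t+2c)}u$ on the support of $X$. Let $y(t)$ be the smaller of $2c$ and the time since the last visit. Interchanging the integrals, with an error $O(c^2A/\sigma)$ from the variation of $X$, gives

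$$\int XD_2\ge(1-o(1))\int Xuy-o(c). \tag{18}$$

*(d) The contribution of spreading.* Let $w(t)\in[0,c]$ be measurable, and let $t$ lie in the support of $X$. Put

$$R=\frac{\max(U(t-L),\varepsilon/2)}{W(t)},\qquad V=-\frac{w(t)}\sigma Z\,1_{\{|Z|\le A\}} .$$

Then $D_1(t)=-E\ln R$, $ER=1+O(\sigma^\infty)$ and $V=o(1)$. The inequality $\ln x\le x-1$ at $x=(1-V)R$ reads $-\ln R\ge1-R+VR+\ln(1-V)$. Taking expectations,

$$D_1\ge\frac{w(\hat g-1)}W-(1+o(1))\frac{w^2}{2\sigma^2}-O(\sigma^\infty),\qquad\hat g(t):=1-\frac{E[Z\,U(t-L)]}\sigma. \tag{19}$$

We next replace $\hat g$ by $g$. This is where the shape of the lifetime law drops out. Let $t$ lie in the support of $\chi_j$, where $A^5\le j\le n-5$. Write $U=U*f_{j-1}+G$. By (9), $G\ge0$. The derivative of $U*f_{j-1}$ is $\varphi-1$, where $\varphi=dM*f_{j-1}$. Therefore

$$g(t)=E\varphi(t-L)+(G*f')(t),\qquad\hat g(t)=\frac1\sigma E\Big[Z\int_{t-L}^{t-1}\varphi\Big]-\frac1\sigma E[Z\,G(t-L)].$$

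By Lemma 4(iii), the first term in each formula equals $(1+O(A^2/\sqrt j))\varphi(t-1)+O(\sigma^\infty)$, and $A^2/\sqrt j\to0$. The second term in each formula is at most $(A/\sigma)(G*f)(t)+O(\sigma^\infty)$ in absolute value. Hence

$$\hat g\ge(1-o(1))g-\frac{2A}\sigma\,G*f-O(\sigma^\infty).$$

By $1-x\le-\ln x$, the bound $W\le U$ and Jensen's inequality,

$$\frac{G*f}W=1-\frac{U*f_j}W\le\ln U-(\ln U)*f_j+O(\sigma^\infty).$$

So (13) and (14) give $\int\chi_j\,(G*f)/W\le3nc\Lambda$. Multiply (19) by $\chi_j$, integrate, and sum over $j$. The terms containing $G$ total $O(n^2c^2A\Lambda/\sigma)=o(nc)$. Thus

$$\int XD_1\ge(1-o(1))\int Xuw-\int X\Big[(1+o(1))\frac{w^2}{2\sigma^2}+\frac{2w}\varepsilon\Big]-o(nc). \tag{20}$$

*(e) The choice of $w$.* Put $\delta_k=\min(\tau_k,2c)$. Let $w=c-\delta_k/2$ on each interval $[t_k,t_k+\delta_k)$, and let $w=0$ elsewhere. The function $w+y$ has average exactly $c$ on each of these intervals, and equals $2c$ outside them. By (16), $Xu$ is constant on each interval up to a factor $1+o(1)$ and an additive error $O(cA/\sigma)$. With (15) this yields

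$$\int Xu\,(w+y)\ge(1-o(1))\,c\int Xu-o(nc)\ge(1-o(1))\,nc\Lambda. \tag{21}$$

At most $N(0)$ of these intervals meet the support of $X$. Moreover

$$\max_{0\le\delta\le2c}\frac{\delta(c-\delta/2)^2}{2\sigma^2}=\frac{4c^3}{27\sigma^2}=b\Lambda,$$

and $4c^2/\varepsilon=o(b\Lambda)$ by (7). So each interval contributes at most $(1+o(1))b\Lambda$ to the subtracted integral in (20). Combining (13), (18), (20) and (21),

$$\Gamma_n\ge\int X(D_1+D_2)-o(nc)\ge(1-o(1))\,nc\Lambda-(1+o(1))\,b\Lambda N(0).$$

The lemma now follows from (12). (Proved)

**Theorem 3**: Under (6), if $b=\sigma^\theta$ with $1<\theta<4$, then

$$\Omega^*=(1+o(1))\Big(\frac94\,b\sigma^2\ln\frac b{\sigma^4}\Big)^{1/3}.$$

**Proof**: Sum Lemma 5 over $a=0,n,\dots,(K-1)n$, divide by $Kn$, and let $K\to\infty$ with $\sigma$ fixed. Since $\Psi-H$ is bounded, we obtain $d+(1+o(1))b\nu\ge(1-o(1))c$. By (3) the overhead is at least $(1-o(1))c$. The preliminary modification of the schedule added only $o(c)$. Theorem 2 gives the matching upper bound. (Proved)

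**Comparison with periodic deployment:**

**Theorem 4**: Assume (6), and let $b=\sigma^\theta$.

(i) If $1<\theta<4$, then $\Omega_{\rm per}=\sigma^{\min(1,\theta/2)+o(1)}$.

(ii) If $0<\theta<1$, then $\Omega^*\sim\Omega_{\rm per}\sim b$.

(iii) If $\theta>4$, then $\Omega^*\sim\Omega_{\rm per}\sim\sqrt{2b}$.

**Proof**: Put $m(\tau)=E[L\bmod\tau]$. Then $\tau\Phi(\tau)=1-m(\tau)$, so the period $\tau$ has overhead $b/\tau+m/(1-m)$. A nonnegative variable with density at most $B$ has mean at least $1/(2B)$. Hence Lemma 4(ii) gives

$$C^{-1}\min(\tau,\sigma)\le m(\tau)\le\min\Big(\tau,\ \frac\tau2+\frac{C\tau^2}\sigma\Big). \tag{22}$$

Since $\Phi\ge S$, the period $1-A\sigma$ has overhead at most $(1+o(1))(b+A\sigma)$.

(i) By (22), every period has overhead at least $C^{-1}\min(\sqrt b,\sigma)$. The periods $\sqrt b$ and $1-A\sigma$ give the upper bound, as $\gamma$ may be arbitrarily small.

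(ii) Take $\gamma<1-\theta$. The period $1-A\sigma$ gives the upper bound. For the lower bound, consider a cyclic schedule, for which we may assume $\lambda\le2$. Nodes older than $1+A\sigma$ contribute $\lambda\int_{1+A\sigma}^\infty S=O(\sigma^\infty)$ to $\langle\ell\rangle$. They contribute at least 1 to $\ell(t)$ whenever the last visit is more than $1+A\sigma$ in the past. Hence $\nu(1+A\sigma)\ge1-O(\sigma^\infty)$, and $b\nu\ge(1-o(1))b$.

(iii) Put $\tau=\sqrt{2b}$. By (22), this period has overhead at most $(1+o(1))\tau$. For the lower bound, consider a cyclic schedule, for which we may assume $d\le\tau$. Let $g=dM*f$, $N=\lceil b^{-1/2}\rceil$ and $\varphi=dM*f_{N+1}$. Identities (9) and (17) hold for every cyclic schedule. Iterating (9) and differentiating gives

$$g=\varphi+\sum_{i=1}^N\Delta*f_i' .$$

Regard $S$ as a probability density on $(0,\infty)$. Its mean is bounded, and $\varphi*S=\ell*f_{N+1}\ge1$. By Lemma 4(i),

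$$\langle(1-g)_+\rangle\le\langle|g-\varphi|\rangle+\langle|\varphi-\varphi*S|\rangle\le\frac{Cd\sqrt N}\sigma+\frac C{\sigma\sqrt N}=O\Big(\frac{b^{1/4}}\sigma\Big)=o(1).$$

Let $y$ now be the smaller of $\tau$ and the time since the last visit. By (17), $d\ge\langle gy\rangle\ge\langle y\rangle-o(\tau)$. The integral of $\tau-y$ between two consecutive visits is at most $\tau^2/2=b$, so $\langle y\rangle\ge\tau-b\nu$. Hence $d+b\nu\ge(1-o(1))\tau$. (Proved)

**Remark 2:** The ratio $\Omega_{\rm per}/\Omega^*$ equals $\sigma^{-(\theta-1)/3+o(1)}$ for $1<\theta\le2$, and $\sigma^{-(4-\theta)/6+o(1)}$ for $2\le\theta<4$. At $b=\sigma^2$ it is $\sigma^{-1/3+o(1)}$. This comparison concerns the overhead, which is the part of the cost that scheduling can affect. Both total costs tend to 1.

**Remark 3:** Synchronization is necessary when $1<\theta<4$. Take any cyclic schedule with overhead $O(c)$. By (17), all but a fraction $O(1/K)$ of the deaths occur within time $Kc$ after a visit. By (7), those instants make up a fraction at most $Kc\nu=O(K\varepsilon\Lambda^{2/3})$ of all time. Taking $K=\Lambda$ shows that almost all deaths fall in a vanishing fraction of the time.

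# 5. Conclusions and Future Research

Whether periodic deployment is the right policy depends on how the nodes die. For any mixture of constant death rates it is exactly optimal, and this remains true when the rates vary over the field. For regular wear-out lifetimes of small spread $\sigma$ and visit cost $\sigma^\theta$, it is asymptotically optimal when $0<\theta<1$ or $\theta>4$. For $1<\theta<4$ its overhead is too large by a power of $1/\sigma$. The optimum there obeys a cube-root law with an explicit constant, which campaigns of growing batches attain asymptotically.

We have not determined the sharp behavior at $\theta=1$ and $\theta=4$, or the optimum for a fixed wear-out law. Lifetimes were also assumed independent. A natural next step is to let the survivors inherit the traffic of dead nodes, which couples their lifetimes and may strengthen or weaken the synchronization found here.
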